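# Estimation of the conditional L₁-median from dependent observations, uniformly in the norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study kernel estimates of the conditional L₁-median in $R^d$, simultaneously for all norms whose ratio to the Euclidean norm lies between two fixed constants. The norms need not be smooth or strictly convex. Suppose that the conditional densities have a polynomially decreasing envelope and are bounded below near the medians, and that the conditional law is $\beta$-Hölder ($\beta\le1$) in $x\in R^s$ for the Prokhorov metric. For independent or Markov-type observations with a regular design, the error, uniform in the norm and in $x$ on a compact set, is of order $(\log n/n)^{\beta/(2\beta+s)}$ if $d=2$ and $n^{-\beta/((d-1)\beta+s)}$ if $d\ge4$. Both rates are minimax. For $d=3$ the minimax rate is found up to a logarithmic factor. For a single norm, the first rate holds in every dimension. Geometric strong mixing costs at most logarithmic factors. Consistency alone requires only unique medians and uniform weak convergence to a continuous conditional law.

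*AMS 2020 subject classification.* Primary 62G08; secondary 62G20, 62H12.

*Keywords:* Conditional L₁-median, arbitrary norm, minimax rate, Prokhorov metric, dependent observations.

## 1. Introduction

The L₁-median is a robust centre of a multivariate distribution, and it depends on the choice of a norm. For one strictly convex norm, Berlinet, Cadre and Gannoun (2001) proved that kernel estimates of the conditional L₁-median converge almost surely, uniformly on compact sets. They assume a uniform uniqueness condition, a continuous positive kernel, strong mixing, and uniform convergence of the Nadaraya-Watson estimates of bounded functions. They give no rate.

Later work also fixes the norm. Rates or limit laws for conditional medians were obtained for Euclidean or Hilbert norms by Cheng and De Gooijer (2007), Chaouch and Laïb (2013) and Chowdhury and Chaudhuri (2019). Without covariates, Romon (2022) and Jaffe (2024) prove consistency in wide classes of infinite-dimensional spaces, and Niemiro (1992) treats a fixed convex loss whose expectation has a nonsingular Hessian. In practice, however, the norm is often fitted to the data, as in Hettmansperger and Randles (2002).

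Here we make the convergence uniform over all norms of bounded eccentricity. Theorem 1 contains the theorem of Berlinet et al. and dispenses with uniform uniqueness, mixing and positivity of the kernel. Under bounds on the conditional density, Theorem 2 shows that the median is Lipschitz in the Prokhorov metric, with one constant for all these norms. Under additional regularity and dependence conditions it gives rates. Theorem 3 gives the lower bounds. In this setting, uniformity in the norm costs nothing when $d=2$, at most a logarithmic factor when $d=3$, and a power of $n$ when $d\ge4$. To our knowledge the Lipschitz bound, the uniform rates and this transition are new.

## 2. Definitions, notation and main results

Let $(X_i,Y_i)$, $i\ge1$, take values in $R^s\times R^d$, $d\ge2$, and let $Q(.|x)$ be the conditional law to be estimated. We write $|.|$ for the Euclidean norm, $B$ for its unit ball in $R^d$, and $\pi$ for the Prokhorov distance. Fix $\rho>1$, and let $\mathcal N_\rho$ be the set of norms $N$ on $R^d$ such that
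$$|y|/\rho\le N(y)\le|y|\quad\text{for all }y.$$
These norms are 1-Lipschitz, and $\mathcal N_\rho$ is compact for the distance $\|N-N'\|=\sup_B|N-N'|$. An *$N$-median* of a probability measure $P$ is a minimizer of the convex function
$$\varphi_{N,P}(a)=\int\big(N(a-y)-N(y)\big)\,dP(y).$$
Medians are unchanged when $N$ is multiplied by a constant, so every norm is covered for some $\rho$. If $P(|y|>r)\le1/(4\rho)$, then
$$\varphi_{N,P}(a)\ge |a|/(2\rho)-2r. \tag{1}$$
Indeed the integrand is at least $|a|/\rho-2r$ for $|y|\le r$, and at least $-|a|$ elsewhere. Hence $N$-medians exist and satisfy $|a|\le4\rho r$.

Given a kernel $K\ge0$ and bandwidths $h_n>0$, put
$$K_i(x)=K\Big(\frac{x-X_i}{h_n}\Big),\qquad S_n(x)=\sum_{i=1}^nK_i(x),\qquad Q_n(.|x)=\frac1{S_n(x)}\sum_{i=1}^nK_i(x)\,\delta_{Y_i}.$$
Fix a compact set $\mathcal C\subset R^s$, its closed 1-neighbourhood $\mathcal C^+$, and a nonempty family $\mathcal N\subset\mathcal N_\rho$. When $Q(.|x)$ has a unique $N$-median we call it $\mu_N(x)$. The error we study is
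$$E_n=\sup\big\{|a-\mu_N(x)|:\ N\in\mathcal N,\ x\in\mathcal C,\ a\text{ an }N\text{-median of }Q_n(.|x)\big\}.$$
It bounds the error for any choice of norm in $\mathcal N$, even one depending on $x$ and on the sample. Probabilities are outer probabilities where necessary.

In the following hypotheses $L\ge1$, $\kappa\in(0,1]$, $\beta\in(0,1]$ and $\gamma\ge0$.

**(A1)** The map $x\mapsto Q(.|x)$ is weakly continuous on $\mathcal C$. Almost surely $Q_n$ is defined on $\mathcal C$ for large $n$, and for each bounded Lipschitz $f$, almost surely,
$$\sup_{x\in\mathcal C}\Big|\int f\,dQ_n(.|x)-\int f\,dQ(.|x)\Big|\to0.$$

**(A2)** For $x\in\mathcal C^+$, $Q(.|x)$ has a density $q(y|x)\le L(1+|y|)^{-d-\kappa}$. For $x\in\mathcal C$ and $N\in\mathcal N$, this density is at least $1/L$ on the Euclidean ball of radius $1/L$ centred at some $N$-median of $Q(.|x)$.

**(A3)** $\pi(Q(.|x),Q(.|x'))\le L|x-x'|^\beta$ for $x,x'\in\mathcal C^+$.

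**(A4)** $K$ is $L$-Lipschitz, takes values in $[0,1]$ and vanishes outside the unit ball. Moreover one of the following holds.

- **(a)** The law of $Y_i$ given $X_i$ and $(X_j,Y_j)_{j<i}$ is $Q(.|X_i)$. We then put $k_n=nh_n^s$.
- **(b)** The law of $Y_i$ given $X_i$ is $Q(.|X_i)$, each $X_i$ has a density at most $L$ on $\mathcal C^+$, and the strong mixing coefficients of $(X_i,Y_i)$ satisfy $\alpha(j)\le e^{-j/L}$. We then put $k_n=nh_n^s/\log^2n$.

**(A5)** For $0<\eta\le1$, $\mathcal N$ is covered by at most $\exp(L\eta^{-\gamma/2})$ balls of radius $\eta$ centred in $\mathcal N$.

We also need the event $G_n=\{\inf_{x\in\mathcal C}S_n(x)\ge nh_n^s/L\}$.

**Comments on hypotheses**

(A1) follows from hypotheses (H2) and (H3) of Berlinet et al., since a uniform limit of continuous functions is continuous.

(A2) allows $|Y|$ to have no mean. Some lower bound on the density is needed for a rate, as the $\ell_1$ norm, which gives the marginal medians, already shows. (A2) and (A3) hold, for large $L$, when $Y=m(X)+\xi$ with $m$ $\beta$-Hölder and $\xi$ independent of $X$, if the density of $\xi$ has the stated envelope and is bounded below on compact sets. That density need not be continuous.

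Case (a) of (A4) covers independent pairs and nonlinear autoregressions with independent, identically distributed innovations. Case (b) allows correlated errors. Neither requires stationarity.

(A5) holds for a single norm with $\gamma=0$. It holds with any $\gamma>0$ for families with polynomial covering numbers, such as the ellipsoidal norms in $\mathcal N_\rho$. By Dudley (1974) and Bronshtein (1976), the convex subsets of $B$ have metric entropy $O(\eta^{-(d-1)/2})$ for the Hausdorff distance. Since norms are support functions, **(A5) holds for the whole of $\mathcal N_\rho$ with $\gamma=d-1$** and $L$ large.

We call the design *regular* if $(X_i)$ is geometrically strongly mixing and the densities of the $X_i$ lie between two positive constants on $\mathcal C^+$. If in addition $K(0)>0$, $h_n\to0$ and $nh_n^s/\log^3n\to\infty$, then $\mathbb P(G_n^c)=O(n^{-2})$ for large $L$. This standard bound follows by applying (9) below to $K_i(x)-\mathbb EK_i(x)$ on a net of mesh $n^{-4}$.

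We now state the results. The positive constants $c,C$ may change from line to line, and depend only on $d,s,\rho,\kappa,\beta,\gamma,L$ and $\mathcal C$.

**Theorem 1.** *Assume (A1), that $\mathcal N$ is closed, and that $Q(.|x)$ has a unique $N$-median for all $N\in\mathcal N$ and $x\in\mathcal C$.*

*i) The map $(N,x)\mapsto\mu_N(x)$ is continuous, and $E_n\to0$ almost surely.*

*ii) Suppose also that $K$ is continuous and that no $Q(.|x)$, $x\in\mathcal C$, is carried by a line. Almost surely there is $n_0$ such that, for $n\ge n_0$ and every strictly convex $N\in\mathcal N$, the $N$-median of $Q_n(.|x)$ is unique and continuous in $x\in\mathcal C$.*

A law not carried by a line has a unique median for every strictly convex norm (Kemperman (1987, Theorem 2.17)). Taking one such norm for $\mathcal N$ gives the theorem of Berlinet et al. Uniqueness also holds for every norm when the support is $R^d$. Indeed, if $a,b$ are medians, the continuous nonnegative function $N(a-y)+N(b-y)-N(a+b-2y)$ has integral zero. It therefore vanishes at $y=(a+b)/2$, which gives $a=b$.

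Define
$$r_n=\begin{cases}(\log n/k_n)^{1/2}&\text{if }\gamma<2,\\ k_n^{-1/2}\log n&\text{if }\gamma=2,\\ (\log n/k_n)^{1/2}+k_n^{-1/\gamma}&\text{if }\gamma>2.\end{cases}$$

**Theorem 2.** *Assume (A2). Then $\mu_N(x)$ is unique for $N\in\mathcal N$ and $x\in\mathcal C$, and the following hold.*

*i) If $P$ is any probability measure with $\pi(P,Q(.|x))\le c$, every $N$-median $a$ of $P$ satisfies*
$$|a-\mu_N(x)|\le C\,\pi(P,Q(.|x)).$$

*ii) Assume also (A3)–(A5). If $n\ge3$ and $h_n^\beta+r_n\le c$, then*
$$\mathbb P\big(G_n\cap\{E_n>C(h_n^\beta+r_n)\}\big)\le n^{-2}.$$
*Hence $E_n=O(h_n^\beta+r_n)$ almost surely, provided that $h_n^\beta+r_n\to0$ and that $G_n$ almost surely holds for all large $n$.*

In case (a), with a regular design and $K(0)>0$, we get the following rates by taking $h_n^\beta$ equal to the rate. In case (b), $n$ is replaced by $n/\log^2n$.

| Family of norms | Almost sure bound on $E_n$ |
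|---|---|
| one norm, or any family with $\gamma<2$ | $(\log n/n)^{\beta/(2\beta+s)}$ |
| $\mathcal N_\rho$, $d=2$ | $(\log n/n)^{\beta/(2\beta+s)}$ |
| $\mathcal N_\rho$, $d=3$ | $(\log^2 n/n)^{\beta/(2\beta+s)}$ |
| $\mathcal N_\rho$, $d\ge4$ | $n^{-\beta/((d-1)\beta+s)}$ |

**Theorem 3.** *Let $\mathcal C=[0,1]^s$, and let the pairs be independent and identically distributed, with $X_i$ uniform on $\mathcal C^+$. Let $\mathcal Q$ be the set of conditional laws satisfying (A2), with $\mathcal N=\mathcal N_\rho$, and (A3), where $L$ is large enough. For large $n$, any estimates $\hat\mu_N(x)$ satisfy the following.*

*i) For each $N\in\mathcal N_\rho$,*
$$\sup_{Q\in\mathcal Q}\mathbb P\Big(\sup_{x\in\mathcal C}|\hat\mu_N(x)-\mu_N(x)|\ge c(\log n/n)^{\beta/(2\beta+s)}\Big)\ge\frac12.$$

*ii) For each $x_0\in\mathcal C$,*
$$\sup_{Q\in\mathcal Q}\mathbb P\Big(\sup_{N\in\mathcal N_\rho}|\hat\mu_N(x_0)-\mu_N(x_0)|\ge c\,n^{-\beta/((d-1)\beta+s)}\Big)\ge\frac12.$$
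*This remains true if $N$ is restricted to strictly convex norms that are $C^\infty$ away from the origin.*

Thus the first, second and fourth lines of the table are minimax. For $d=3$ a factor $(\log n)^{\beta/(2\beta+s)}$ separates our bounds. We do not claim that the additional logarithms in case (b) are necessary.

We begin with two lemmas. For $|e|=1$ and $t>0$, put $D_{te}N(u)=N(u+te)+N(u-te)-2N(u)\ge0$. Inequality (3) below is a finite-difference form of a gradient estimate of Chazal, Cohen-Steiner and Mérigot (2010).

**Lemma 4.** *Let $N,N'\in\mathcal N_\rho$, $g=N-N'$ and $|e|=1$. Then*
$$\int_BD_{te}N(u)\,du\le Ct^2\qquad(t>0),\tag{2}$$
$$\int_B\big(g(u)-g(u-te)\big)^2du\le Ct^2\|N-N'\|\qquad(0<t\le1).\tag{3}$$

**Proof.** The integrands are nonnegative, so it suffices to bound their integrals on each segment $\{w+\tau e:|\tau|\le1\}$ with $w\perp e$, $|w|\le1$.

Put $H(\tau)=N(w+\tau e)-N(w+(\tau-t)e)$, so that $|H|\le t$. The first integral is
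$$\int_{-1}^1\big(H(\tau+t)-H(\tau)\big)d\tau=\int_1^{1+t}H-\int_{-1}^{-1+t}H\le2t^2.$$

For the second, put $p(\tau)=g(w+\tau e)$ and $\eta=\|N-N'\|$. On $[-2,2]$ we have $|p|\le3\eta$ and $|p'|\le2$. By convexity of $N$ and $N'$, the total variation of $p'$ is at most 4. Integration by parts gives $\int_{-2}^2p'^2\le24\eta$. By the Cauchy-Schwarz inequality, $\int_{-1}^1(p(\tau)-p(\tau-t))^2d\tau\le24t^2\eta$. □

To handle heavy tails we map $R^d$ into $B$ along rays. Put $\theta(r)=1-(1+r)^{-\kappa}$, $T(v)=\theta(|v|)v/|v|$ and $T(0)=0$. The map $T$ is injective, and it is 1-Lipschitz because $\theta'\le1$ and $\theta(r)\le r$. Since $\theta(r)\ge\kappa r/(1+r)$, its Jacobian at $|v|=r$ satisfies
$$\theta'(r)\big(\theta(r)/r\big)^{d-1}\ge\kappa^d(1+r)^{-d-\kappa}.$$
Under (A2), inequality (1) gives $R\le C$ such that all $N$-medians of all $Q(.|x)$, $x\in\mathcal C$, satisfy $|a|\le R-1$. The envelope in (A2) and the bound on the Jacobian show that
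$$\text{if }Y\sim Q(.|x),\ x\in\mathcal C^+,\ |a|\le R,\text{ then }T(a-Y)\text{ has a density at most }C\text{ on }B.\tag{4}$$

For $0<t\le1$, $|a|\le R$ and $|e|=1$, define
$$f_{N,a,e}(y)=\frac{N(u)-N(u-te)}t,\qquad u=T(a-y).$$
This function is bounded by 1. Put
$$\Gamma_{N,t}(P,P')=\sup_{|a|\le R,\ |e|=1}\Big|\int f_{N,a,e}\,d(P-P')\Big|.$$
One-sided directional derivatives are written $\partial_e$.

**Lemma 5.** *Assume (A2). Let $x\in\mathcal C$, $N\in\mathcal N$, $Q=Q(.|x)$ and $0<t\le1$, and let $\mu$ be the median appearing in (A2).*

*i) For $r\ge0$ and $|e|=1$, $\partial_e\varphi_{N,Q}(\mu+re)\ge c\min(r,1)$. In particular the median is unique.*

*ii) Every $N$-median $a^*$ of a probability measure $P$ satisfies $\min(|a^*-\mu|,1)\le C\,(t+\Gamma_{N,t}(P,Q))$.*

*iii) If $\pi(P,Q)\le t$, then $\Gamma_{N,t}(P,Q)\le Ct$.*

**Proof.** By dominated convergence, $\partial_e\varphi_{N,P}(a)=\int\partial_eN(a-y)\,dP(y)$ for every $P$.

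*Step 1. Proof of i).* Put $r_0=1/(2L)$. By convexity we may assume $r\le r_0$. Since $\partial_e\varphi_{N,Q}(\mu)\ge0$,
$$\partial_e\varphi_{N,Q}(\mu+re)\ge\int\big(\partial_eN(\mu-y+re)-\partial_eN(\mu-y)\big)\,dQ(y),$$
and the integrand is nonnegative. Restrict the integral to the cylinder
$$\mu-y=w+\tau e,\qquad w\perp e,\quad|w|\le r_0/(2\rho),\quad|\tau|\le r_0,$$
on which the density is at least $1/L$. The convex function $p(\tau)=N(w+\tau e)$ satisfies $p(\pm r_0)-p(0)\ge r_0/(2\rho)$. Hence
$$\int_{-r_0}^{r_0}\big(p'(\tau+r)-p'(\tau)\big)d\tau=[p(r_0+r)-p(r_0)]+[p(-r_0)-p(-r_0+r)]\ge r/\rho.$$
Integrating in $w$ proves i).

*Step 2. Proof of ii).* We localize by convexity, as in Hjort and Pollard (1993). Suppose $a^*\ne\mu$, and take $0<r<\min(|a^*-\mu|,1)$, $e=(a^*-\mu)/|a^*-\mu|$ and $a=\mu+re$. Then $|a|\le R$ and $\partial_e\varphi_{N,P}(a)\le0$.

The function $\partial_eN$ is positively homogeneous of degree 0, so $\partial_eN(a-y)=\partial_eN(u)$ with $u=T(a-y)$. By convexity,
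$$f_{N,a,e}(y)\le\partial_eN(a-y)\le f_{N,a,e}(y)+t^{-1}D_{te}N(u).$$
The left inequality gives $\int f_{N,a,e}\,dP\le0$. The right one, with i), (2) and (4), gives
$$cr\le\int f_{N,a,e}\,dQ+Ct\le\Gamma_{N,t}(P,Q)+Ct.$$
Now let $r$ increase to $\min(|a^*-\mu|,1)$.

*Step 3. Proof of iii).* The argument bounds the mean oscillation of a subdifferential; a related estimate is used by Carlier, Delalande and Mérigot (2025). By Strassen's theorem (Dudley (1989, Section 11.6)), there are $Y\sim Q$ and $Y'\sim P$ with $\mathbb P(|Y-Y'|>t)\le t$.

Suppose $|Y-Y'|\le t$, and put $u=T(a-Y)$ and $u'=T(a-Y')$, so that $|u-u'|\le t$. Let $\zeta$ be a subgradient of $N$ at $u$, and put $H(v)=N(u+v)-N(u)-\langle\zeta,v\rangle\ge0$. The linear terms cancel, and
$$t\,|f_{N,a,e}(Y')-f_{N,a,e}(Y)|=|H(u'-u)-H(u'-u-te)+H(-te)|\le2\max_{|v|\le2t}H(v).$$
The ball of radius $2t$ lies in the convex hull of the points $\pm\tau e_j$, where $\tau=2t\sqrt d$ and $(e_j)$ is the canonical basis. Since $H$ is convex and nonnegative, the maximum is at most $\sum_jD_{\tau e_j}N(u)$. By (2) and (4),
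$$\mathbb E|f_{N,a,e}(Y')-f_{N,a,e}(Y)|\le2t+C\tau^2/t\le Ct.\qquad\square$$

## 3. Proof of Theorem 1

We first extend the weak continuity of medians (Kemperman (1987)) to a varying norm. Let $P_n\to P$ weakly, let $N_n\to N$ in $\mathcal N_\rho$, and let $a_n$ be an $N_n$-median of $P_n$. We claim that
$$(a_n)\text{ is bounded and its cluster points are }N\text{-medians of }P.\tag{5}$$
Boundedness follows from tightness and (1). For fixed $a$, the functions $N_n(a-y)-N_n(y)$ are bounded by $|a|$ and converge locally uniformly in $y$. Hence $\varphi_{N_n,P_n}(a)\to\varphi_{N,P}(a)$. These functions of $a$ are 1-Lipschitz, so the convergence is locally uniform, and (5) follows.

By (5) and uniqueness, $\mu_N(x)$ is continuous in $(N,x)$. Now apply (A1) to a countable set of compactly supported Lipschitz functions that is uniformly dense among the compactly supported continuous functions. Outside one null set, and along any subsequence,
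$$x_n\to x\text{ in }\mathcal C\quad\Longrightarrow\quad Q_n(.|x_n)\to Q(.|x)\text{ weakly}.\tag{6}$$

Work outside this null set. If $E_n\not\to0$, compactness gives a subsequence with $N_n\to N\in\mathcal N$, $x_n\to x$, and $N_n$-medians $a_n$ of $Q_n(.|x_n)$ that stay at a fixed positive distance from $\mu_{N_n}(x_n)$. But (5) and (6) show that both sequences tend to $\mu_N(x)$. This proves i).

Suppose next that $Q_n(.|x_n)$ is carried by a line along a subsequence with $x_n\to x$. Choose three non-collinear points in the support of $Q(.|x)$, and open balls around them so small that no line meets all three. By (6), $Q_n(.|x_n)$ eventually charges each ball, a contradiction. So for large $n$ no $Q_n(.|x)$, $x\in\mathcal C$, is carried by a line, and its median is unique for every strictly convex norm. Since $K$ is continuous, $Q_n(.|x)$ is weakly continuous in $x$, and (5) gives the continuity of its median. □

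## 4. Proof of Theorem 2

Uniqueness and assertion i) follow from Lemma 5, with $t=\pi(P,Q(.|x))$ when this distance is positive.

For ii), write $h=h_n$, $k=k_n$ and $t=Lh^\beta+r_n$. If the constant $c$ in the statement is small enough, then
$$n^{-1/2}\le t\le1,\qquad 1/n\le h\le1,\qquad nh^s\ge1.$$
On $G_n$ define
$$\bar Q_n(.|x)=\frac1{S_n(x)}\sum_iK_i(x)Q(.|X_i),\qquad W(x,f)=\int f\,d(Q_n-\bar Q_n)(.|x)=\frac1{S_n(x)}\sum_iK_i(x)\xi_i,$$
where $\xi_i=f(Y_i)-\int f\,dQ(.|X_i)$. If $K_i(x)>0$, then $\pi(Q(.|X_i),Q(.|x))\le t$ by (A3). Lemma 5 iii) and averaging give $\Gamma_{N,t}(\bar Q_n(.|x),Q(.|x))\le Ct$. By Lemma 5 ii), it is therefore enough to prove that on $G_n$, outside an event of probability $n^{-2}$,
$$\sup_{x\in\mathcal C,\ N\in\mathcal N,\ |a|\le R,\ |e|=1}|W(x,f_{N,a,e})|\le Ct.\tag{7}$$

*Step 1. One function.* Let $|f|\le M$, and suppose $\int f^2dQ(.|x')\le\sigma^2$ for all $x'\in\mathcal C^+$. We show that, for $x\in\mathcal C$ and $v\ge1$,
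$$\mathbb P\Big(G_n\cap\Big\{|W(x,f)|>C\Big(\sigma\sqrt{v/k}+Mv/k\Big)\Big\}\Big)\le2e^{-v}.\tag{8}$$
Put $Z_i=K_i(x)\xi_i$, so that $|Z_i|\le2M$.

In case (a), let $0<\lambda\le1/(2M)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, and $K_i^2\le K_i$, the conditional expectation of $e^{\lambda Z_i}$ given $X_i$ and the past is at most $\exp(\lambda^2\sigma^2K_i(x))$. Hence
$$\mathbb E\exp\Big(\lambda\sum_iZ_i-\lambda^2\sigma^2S_n(x)\Big)\le1.$$
Outside an event of probability $e^{-v}$ we thus have, on $G_n$,
$$W(x,f)\le\lambda\sigma^2+Lv/(\lambda k).$$
Take $\lambda=\min(1/(2M),\sigma^{-1}\sqrt{v/k})$, and repeat the argument for $-f$.

In case (b) we use Theorem 2 of Merlevède, Peligrad and Rio (2009). For centred variables bounded by $2M$ with $\alpha(j)\le e^{-j/L}$, it gives
$$\mathbb P\Big(\Big|\sum_{i\le n}Z_i\Big|\ge z\Big)\le2\exp\Big(-\frac{cz^2}{n\Sigma^2+M^2+zM\log^2n}\Big),\tag{9}$$
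where $\Sigma^2=\sup_i\big(\operatorname{Var}Z_i+2\sum_{j>i}|\operatorname{Cov}(Z_i,Z_j)|\big)$. Here $\mathbb EZ_i^2\le C\sigma^2h^s$, so
$$|\operatorname{Cov}(Z_i,Z_j)|\le\min\big(C\sigma^2h^s,\ 16M^2\alpha(j-i)\big).$$
Splitting the sum at lag $L\log n$ gives $\Sigma^2\le C(\sigma^2h^s\log n+M^2/n)$. With probability at least $1-2e^{-v}$, therefore,
$$\Big|\sum_iZ_i\Big|\le C\Big(\sigma\sqrt{vnh^s\log n}+Mv\log^2n\Big).$$
Dividing by $S_n(x)\ge k\log^2n/L$ proves (8).

*Step 2. Discretization.* Take nets of mesh $t^2$ in $\{|a|\le R\}$ and $\{|e|=1\}$, and of mesh $n^{-4}$ in $\mathcal C$. Their product has at most $n^C$ points.

Moving $(a,e)$ to the net changes $f_{N,a,e}$ by at most $3t$ in the supremum norm. Moving $x$ to a net point $x'$ gives $\sum_i|K_i(x)-K_i(x')|\le Ln^{-2}$. Since $S_n\ge1/L$ on $G_n$, this changes $W$ by at most $Cn^{-2}\le Ct$. So it suffices to prove (7) with $(x,a,e)$ in the net.

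*Step 3. Chaining over the norms.* We use a truncated chain, as is usual for classes with a divergent entropy integral (Birgé and Massart (1993)). Put $\eta_j=4^{-j}$, and let $J$ be the least integer with $\eta_J\le t^2$. Then $J\le C\log n$ and $2^J\le2/t$. For $N\in\mathcal N$, let $N_j$ be a nearest point of the $\eta_j$-net given by (A5). Write
$$f_{N,a,e}=\sum_{j=0}^Jg_j+(f_{N,a,e}-f_{N_J,a,e}),$$
where $g_0=f_{N_0,a,e}$ and $g_j=f_{N_j,a,e}-f_{N_{j-1},a,e}$ for $j\ge1$. The last term is bounded by $3\eta_J/t\le3t$.

For $j\ge1$ we have $\|N_j-N_{j-1}\|\le5\eta_j$. Hence, by (3) and (4),
$$|g_j|\le C\eta_j/t,\qquad\sup_{x'\in\mathcal C^+}\int g_j^2\,dQ(.|x')\le C\eta_j.$$
These bounds also hold for $j=0$. For each $(a,e)$ there are at most $\exp(2L\eta_j^{-\gamma/2})$ possible functions $g_j$.

Apply (8) with $v_j=C(\eta_j^{-\gamma/2}+\log n)$ and $C$ large, and take a union bound over these functions, over the net and over $j$. On $G_n$, outside an event of probability $n^{-2}$, we obtain simultaneously
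$$|W(x,g_j)|\le C\,(b_j+b_j^2/t),\qquad b_j=\sqrt{\eta_jv_j/k}.$$
Moreover
$$\sum_{j=0}^Jb_j\le C\sqrt{\frac{\log n}k}+\frac C{\sqrt k}\sum_{j=0}^J2^{j(\gamma/2-1)}.$$
The last sum is at most $C$ if $\gamma<2$, at most $C\log n$ if $\gamma=2$, and at most $Ct^{1-\gamma/2}$ if $\gamma>2$. Since $t\ge r_n$, in each case $\sum b_j\le Ct$. It follows that $\sum b_j^2/t\le Ct$ as well, which proves (7). The almost sure assertion follows from the Borel-Cantelli lemma. □

## 5. Proof of Theorem 3

We use Fano's lemma in the following form (see Tsybakov (2009, Chapter 2)). Suppose that $M\ge16$ models have parameters at mutual distances at least $2\varepsilon$, and that each sample law has Kullback-Leibler divergence at most $\frac14\log M$ from one common law. Then any estimate has error at least $\varepsilon$ with probability at least $1/2$ in one of the models.

Throughout, $\delta$ is small and $b=\delta^{1/\beta}$. For $x_0\in\mathcal C$ put $A_{x_0}(x)=(1-|x-x_0|/b)_+$. Then
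$$\delta\,|A_{x_0}(x)-A_{x_0}(x')|\le|x-x'|^\beta.\tag{10}$$

Assertion i) follows from the argument of Stone (1982). Choose $M\asymp b^{-s}$ points $x_j\in\mathcal C$ at mutual distances at least $2b$, and consider the models $Y=\delta A_{x_j}(X)e_1+\xi$ with $\xi$ standard Gaussian. They belong to $\mathcal Q$. By symmetry and uniqueness, $\mu_N=\delta A_{x_j}e_1$ for every $N$, so the medians are $\delta$-separated in the supremum norm. The divergence from the model $Y=\xi$ is at most $Cn\delta^{2+s/\beta}$. This is at most $\frac14\log M$ when $\delta$ is a small multiple of $(\log n/n)^{\beta/(2\beta+s)}$.

For ii), put $m=d-1$. We perturb the angular distribution of $Y$ at scale $\delta$, and then build a norm that detects the perturbation.

*Step 1. The models.* Fix a nonzero $w\in C_c^\infty((0,1)^m)$ with $\int w=0$ and $|\partial_1w|\le1/2$. Take $1/\delta$ to be an integer, and divide $[0,1]^m$ into $J=\delta^{-m}$ cubes $u_j+[0,\delta]^m$. For $\omega\in\{-1,0,1\}^J$ put
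$$w_\omega(u)=\delta^2\sum_j\omega_j\,w\big((u-u_j)/\delta\big),\qquad\psi_\omega=\delta^{-1}\partial_1w_\omega.$$
Then $|\psi_\omega|\le1/2$, and $\psi_\omega$ has integral zero on every line parallel to the first axis.

Let $q_0$ be the probability density proportional to $\exp(-\max_j|y_j|)$, and let
$$\Lambda=\{y=z(u,1):\ 1\le z\le2,\ u\in[0,1]^m\}.$$
On $\Lambda$ the measure $q_0(y)dy$ is proportional to $e^{-z}z^m\,dz\,du$. Denote its mass by $p_0$. Define
$$q_\omega(y|x)=q_0(y)\big(1+A_{x_0}(x)\,\psi_\omega(u)\,1_\Lambda(y)\big).$$
These probability densities lie between $q_0/2$ and $3q_0/2$. By (1) their medians lie in a fixed ball, so (A2) holds for large $L$.

To check (A3), note that the restriction to $\Lambda^c$ and the marginal of $(z,u_2,\dots,u_m)$ on $\Lambda$ do not depend on $x$. Given these coordinates, $u_1$ has density at least $1/2$ on $[0,1]$ and distribution function $u_1+A_{x_0}(x)w_\omega(u)/\delta$. The quantile coupling of the laws at $x$ and $x'$ therefore moves $y$ by at most $C\delta|A_{x_0}(x)-A_{x_0}(x')|$. By (10), (A3) holds for large $L$.

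Bounding the divergence by the chi-square distance, we find that each sample law has divergence at most $Cnb^s$ from the model with conditional density $q_0$.

*Step 2. The norms.* Write $y=(y',y_d)$. For $\tau\in\{-1,0,1\}^J$ put $F_\tau(y)=|y_d|\,w_\tau(y'/y_d)$, with $F_\tau=0$ when $y_d=0$, and
$$N_\tau(y)=\rho^{-1/2}\big(|y|+\epsilon F_\tau(y)\big).$$
The function $F_\tau$ is even, positively homogeneous of degree 1 and smooth away from 0. On the unit sphere,
$$|F_\tau|\le C\delta^2,\qquad|\nabla F_\tau|\le C\delta,\qquad|\nabla^2F_\tau|\le C,$$
and $\nabla^2F_\tau(y)y=0$. The Hessian of $|y|$ on the sphere is $I-yy^T$. So for a small $\epsilon>0$, fixed independently of $\delta$ and $\tau$, the Hessian of $N_\tau$ is positive definite in the tangential directions. Thus $N_\tau$ is a smooth strictly convex norm, and it belongs to $\mathcal N_\rho$ for small $\delta$.

*Step 3. Separation.* Let $\omega,\omega'\in\{-1,1\}^J$ differ in at least $J/8$ places. Take $\tau=(\omega-\omega')/2$ and $N=N_\tau$. Let $\varphi_\omega,\varphi_{\omega'}$ be the corresponding criteria at $x_0$, and $\mu,\mu'$ their minimizers. Since $q_0$ is even and $\nabla N$ is odd and homogeneous of degree 0,
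$$\nabla\varphi_\omega(0)=-p_0\int_{[0,1]^m}\nabla N(u,1)\,\psi_\omega(u)\,du.$$

The Euclidean part of $N$ contributes a constant multiple of
$$\int\Phi\,\psi_\omega=-\delta^{-1}\int w_\omega\,\partial_1\Phi,\qquad\Phi(u)=(u,1)/\sqrt{1+|u|^2}.$$
This is $O(\delta^2)$, because $\partial_1\Phi$ is Lipschitz, $w_\omega=O(\delta^2)$, and $w_\omega$ has mean zero on each cube.

On the cubes where $\tau_j\ne0$ we have $\omega_j=\tau_j=-\omega_j'$. Consequently
$$\nabla\varphi_\omega(0)=-V+O(\delta^2),\qquad\nabla\varphi_{\omega'}(0)=V+O(\delta^2),$$
where
$$V=p_0\epsilon\rho^{-1/2}\int\nabla F_\tau(u,1)\,\psi_\tau(u)\,du.$$
We have $|V|\le C\delta$. The first coordinate of $V$ is $p_0\epsilon\rho^{-1/2}\delta\int\psi_\tau^2\ge c\delta$.

The Hessian bound and homogeneity give $|\nabla N(a-y)-\nabla N(-y)|\le C|a|/|y|$. Since $d\ge2$, we have $\int|y|^{-1}q_0(y)dy<\infty$. As $\nabla\varphi_\omega(\mu)=0$, it follows that $|\nabla\varphi_\omega(0)|\le C|\mu|$, and so $|\mu|\ge c\delta$.

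Lemma 5 i), with $r=|\mu|$ and $e=-\mu/|\mu|$, gives $-\langle\nabla\varphi_\omega(0),\mu\rangle\ge c|\mu|\min(|\mu|,1)$. For small $\delta$, therefore,
$$\langle V,\mu\rangle\ge|\mu|\big(c\min(|\mu|,1)-C\delta^2\big)\ge c\delta^2.$$
In the same way $\langle V,\mu'\rangle\le-c\delta^2$. Since $|V|\le C\delta$, we conclude that $|\mu-\mu'|\ge c\delta$.

*Step 4. Conclusion.* For $J\ge8$, the Varshamov-Gilbert lemma (Tsybakov (2009, Lemma 2.9)) gives $M\ge2^{J/8}$ sign vectors that differ pairwise in at least $J/8$ places. By Step 3, the corresponding maps $N\mapsto\mu_N(x_0)$ are $c\delta$-separated in the supremum distance over the smooth strictly convex norms of $\mathcal N_\rho$. By Step 1, Fano's lemma applies when $n\delta^{s/\beta}\le c\delta^{-m}$. This allows $\delta\asymp n^{-\beta/(m\beta+s)}$, and proves ii). □
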